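\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm,fullpage}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\p}{\mathrm{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bfX}{\bm X}
\newcommand{\bfV}{\bm V}
\newcommand{\bfW}{\bm W}
\newcommand{\bfH}{\bm H}
\newcommand{\bfnu}{\bm\nu}
\newcommand{\bfbeta}{\bm\beta}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\begin{center}
{\bf\Large Design-Generated Instruments for Confounded Regression\\[4pt] with Non-Gaussian Covariate Noise}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\small
\noindent{\bf Abstract}
We ask when the covariate distribution can remove hidden confounding that no function of the covariates approximates. The covariate of interest has a constant linear effect and is the sum of a confounded part and independent noise of unknown law. The confounder may have any dimension and may act through unknown nonlinear functions. We assume that the confounded part has light tails and satisfies a relevance condition, which is weaker than completeness and can hold with one binary auxiliary covariate. For sub-Gaussian noise, the design distribution and the regression function determine the effect if and only if the noise is not Gaussian. In that case, complex zeros of the moment generating function of the noise yield exact instruments. Given four outcome moments, a closed-form estimator is root-$n$ normal with consistent standard errors. Under uniform versions of the conditions, a thresholded version attains the sparse rate $s\log p/n$ with no latent-effect approximation term. The sample size required by our bound is exponential in the squared modulus of the first zero, and this order is unavoidable when the confounded part is Gaussian. If the confounded part is restricted to be bounded, the noise needs only a finite variance, and identification fails exactly when the noise is Gaussian and the confounded part has finite conditional Fisher information.
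\end{quotation}

\section{Introduction}
Regression analysis usually conditions on the covariates and makes no further use of their distribution. \citet{ye2026} argue that this discards useful information when the outcome contains a latent effect $U$ associated with the covariates. Their design-assisted estimator adds features built from the design distribution. Its squared error is bounded by regularization terms plus $\bar\delta_n^2$, the error with which the features approximate $U$. Their discussion leaves two questions open. Can the structural coefficients be identified when no good approximation of $U$ is available? Can one obtain standard errors when the approximation error is not negligible?

Existing remedies for hidden confounding need substantial information about the confounder. Spectral methods assume a linear factor model in which a few confounders load on a growing number of covariates \citep{cevid2020,guo2022,wangshah2025}. Proximal methods need designated proxies that satisfy exclusion and completeness conditions \citep{miao2018}, or one proxy with a known error mechanism \citep{vollmer2026}. \citet{wangblei2019} proposed using the joint distribution of the causes alone, but \citet{damour2019} showed that this does not identify their effects in general. Later work restores identification with auxiliary variables or null treatments \citep{miao2023}, or with a categorical confounder \citep{saha2026}.

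Non-Gaussianity is known to help in two settings. It aids identification when the latent variables act linearly \citep{reiersol1950,hoyer2008,lewbel2024,nath2026}. When all confounders are observed, independent non-Gaussian treatment noise permits estimating equations that are orthogonal to higher order \citep{mackey2018,jin2025}. The latter results are the closest to ours. At any fixed order, their root-$n$ guarantees still require a treatment regression learned at a polynomial rate. No such learner is available if that regression depends on a hidden variable.

In this paper, we show that the confounder need not be learned at all. Suppose that a covariate is $A=V+\nu$, where $V$ is confounded and $\nu$ is independent noise. If $\E e^{z_0\nu}=0$ for a complex number $z_0$, then $e^{z_0A}$ has conditional mean zero given the confounder, whatever $V$ is. It is therefore a valid instrument. Every sub-Gaussian law other than the Gaussian has such a zero. That zeros of a transform make a location family incomplete is classical; see \citet{mattner1993}. The statistical difficulty is that the law of $\nu$ is unknown. Its zeros must be separated from those contributed by $V$, which give invalid instruments, and they may be multiple or nearly coincident. We separate them by a relevance condition adapted from the deconvolution work of \citet{gassiat2022}. We then construct a ridge estimator that never locates an individual zero.

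Under this noise model and relevance condition, both questions have answers. Theorem \ref{thm1} characterizes identification for sub-Gaussian noise, and for all finite-variance noise when $V$ is bounded. For sub-Gaussian, non-Gaussian noise, Theorems \ref{thm2} and \ref{thm3} give finite-sample bounds and normal inference at the root-$n$ rate. They require no smoothness, linearity or low dimension of the confounding. Theorem \ref{thm4} shows how the problem becomes harder as the noise approaches normality or relevance weakens.

\section{Design-generated instruments}\label{sec:method}
\subsection{Notations}
We observe $n$ independent copies of an outcome $Y$ and covariates $\bfX\in\reals^p$. When one coordinate $j$ is of interest, we write $A=X_j$ and $\bfW=\bfX_{-j}$; the vector $\bfW$ may be empty. A variable $\nu$ is sub-Gaussian if $\E\exp(a\nu^2)<\infty$ for some $a>0$. The letters $c$ and $C$ denote positive universal constants, which may change between occurrences, and $|\cdot|$ is the Euclidean norm.

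For a radius $R>0$, let $\cH$ be the Hardy space of power series $f(z)=\sum_k f_kz^k$ with real coefficients and finite norm
\[
\|f\|^2=\sum_{k\ge0}f_k^2R^{2k}=\frac1{2\pi}\int_0^{2\pi}|f(Re^{i\theta})|^2\,d\theta .
\]
For vectors in $\cH^q$ and matrices in $\cH^{q\times q}$, where $1\le q\le\infty$, squared norms and inner products are summed over the entries. For operators, $\|\cdot\|$ is the operator norm.

\subsection{Model and estimator}
Consider the linear latent-effect model
\begin{equation}\label{full}
Y=\bfX^\top\bfbeta^0+U+\varepsilon,\qquad \bfX=\bfV+\bfnu,\qquad \E(\varepsilon\mid \bfV,\bfnu,U)=0,
\end{equation}
where $\nu_1,\ldots,\nu_p$ are independent of each other and of $(\bfV,U)$. The joint law of $(\bfV,U)$ and the laws of the $\nu_j$ are unknown. Dropping the index $j$, each coordinate satisfies
\begin{equation}\label{model}
A=V+\nu,\qquad \nu\text{ is independent of }(V,\bfW),\qquad \E(Y\mid V,\bfW,\nu)=\beta^0A+g(V,\bfW),
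\end{equation}
for some function $g$. We work with the more general model (\ref{model}), in which $g$ is unrestricted. In particular, $\bfW$ may affect both $A$ and $Y$.

Choose a feature map $\bfH=\bfH(\bfW)\in\reals^q$ with $|\bfH|\le1$. It is not meant to approximate $U$. Define the latent transforms
\[
M(z)=\E e^{z\nu},\qquad G(z)=\E(\bfH e^{zV}),\qquad \Gamma(z)=\E\{g(V,\bfW)\bfH e^{zV}\},
\]
and the observable transforms
\[
F(z)=\E(\bfH e^{zA}),\qquad D(z)=\E(A\bfH e^{zA}),\qquad N(z)=\E(Y\bfH e^{zA}).
\]
Wherever these exist, model (\ref{model}) gives
\begin{equation}\label{factor}
F=MG,\qquad D=M'G+MG',\qquad N-\beta^0D=M\Gamma .
\end{equation}
Thus all confounding appears in a multiple of $M$. If the vector $G$ never vanishes, the common zeros of the coordinates of $F$ are exactly the zeros of $M$. Multiples of $M$ can then be recognized from the design distribution. Moreover, if $M$ has a zero, $D$ is not such a multiple, because differentiation lowers the order of the zero.

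This suggests regressing $N$ on $D$ with multiples of $F$ as nuisance terms. Put $k_i(z)=\bfH(\bfW_i)e^{zA_i}$, and let $\hat F$, $\hat D$ and $\hat N$ be the sample means of $k_i$, $A_ik_i$ and $Y_ik_i$. For $\lambda>0$, define
\begin{equation}\label{est}
(\hat\beta,\hat\Lambda)=\underset{b\in\reals,\ \Lambda\in\cH^{q\times q}}{\arg\min}\ \|\hat N-b\hat D-\Lambda\hat F\|^2+\lambda^2\|\Lambda\|^2 .
\end{equation}
Write $\hat T\Lambda=\Lambda\hat F$, $\hat K=\lambda^2(\hat T\hat T^*+\lambda^2)^{-1}$ and $\hat I=\langle\hat D,\hat K\hat D\rangle$. Profiling out $\Lambda$ gives
\begin{equation}\label{iv}
\hat\beta=\frac{\langle\hat D,\hat K\hat N\rangle}{\hat I}=\frac{\sum_i\hat Z_iY_i}{\sum_i\hat Z_iA_i},\qquad \hat Z_i=\langle\hat K\hat D,k_i\rangle ,
\end{equation}
with $\hat\beta=0$ if $\hat I=0$. This is an instrumental-variable estimator whose instrument is computed from the covariates alone. Ridge regularization of a continuum of moments goes back to \citet{carrasco2000}. Our standard error is $\hat\sigma/\sqrt n$, where
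\begin{equation}\label{se}
\hat\sigma^2=\frac1n\sum_{i=1}^n\hat\psi_i^2,\qquad
\hat\psi_i=\hat I^{-1}\big\langle\hat K\hat D,\ (Y_i-\hat\beta A_i)k_i-\hat\Lambda k_i\big\rangle .
\end{equation}

The requirement on $G$ has a version that does not depend on the features:
\begin{equation}\label{rel}
\text{for every }z\in\C,\quad \E(e^{zV}\mid\bfW)\text{ is not almost surely zero.}
\end{equation}
We call $\bfH$ {\it separating} if $\E\{\bfH f(\bfW)\}=0$ implies $f(\bfW)=0$ almost surely, for every integrable $f(\bfW)$. The feature map of a Gaussian kernel is separating for every law of $\bfW$, by uniqueness of Fourier transforms. For a separating map, (\ref{rel}) says exactly that $G$ has no zero.

\subsection{Special examples}\label{subsec:exp}
Completeness of $\bfW$ for $V$ requires $\E\{f(V)\mid\bfW\}\ne0$ for every nonzero integrable $f(V)$. Condition (\ref{rel}) requires this only for exponentials.

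{\it Gaussian factors.} If $V\sim N(0,v)$, then $\bfH=1$ gives $G(z)=e^{vz^2/2}$, so no other covariate is needed. The outcome may depend on the factors nonlinearly. For instance, if $\nu$ is uniform on $[-a,a]$, then $Z=\sin(\pi A/a)$ satisfies $\E(Z\mid V,\bfW)=0$ and $\E(ZA)=(a/\pi)\exp\{-\pi^2v/(2a^2)\}\neq0$.

{\it Nonlinear factors.} In model (\ref{full}), let the noises be sub-Gaussian and let $V_j$ be a measurable function of $\bfV_{-j}$. If $\E(e^{zV_j}\mid\bfX_{-j})=0$, then
\[
\E\big(e^{zV_j+i\bm t^\top\bfV_{-j}}\big)\,\E\big(e^{i\bm t^\top\bfnu_{-j}}\big)=0\qquad\text{for all real }\bm t.
\]
The second factor is analytic and hence nonzero on a dense set. The first factor therefore vanishes everywhere, giving $e^{zV_j}=\E(e^{zV_j}\mid\bfV_{-j})=0$, which is impossible. Thus (\ref{rel}) holds. Two covariates driven by one factor through injective maps are enough, and both may affect $Y$.

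{\it One binary covariate.} For binary $W$, condition (\ref{rel}) says that two moment generating functions have no common zero. It holds, for example, if $V$ is uniform on $[0,1]$ given $W=0$ and uniform on $[0,\sqrt2]$ given $W=1$. Completeness fails here.

{\it Observed confounders.} If $V=m(\bfW)$, then (\ref{model}) is the partially linear model with independent treatment noise. Condition (\ref{rel}) holds for every measurable $m$ for which the expectations exist.

\section{Theoretical properties}\label{sec:thm}
\subsection{Regularity conditions}
All proofs are in the supplementary material. When $M$ is entire, let
\[
r=\inf\{|z|:M(z)=0\}.
\]
For sub-Gaussian $\nu$, the function $M$ has order at most two. By Hadamard's factorization theorem, $r<\infty$ unless $\nu$ is Gaussian. We use the following conditions.
\begin{enumerate}
\item[(A1)] (Independent noise) $A=V+\nu$, where $\nu$ is independent of $(V,\bfW)$ and has mean zero and finite positive variance. Also $\E e^{tV}<\infty$ for all real $t$.
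\item[(A2)] (Linear effect) $\E Y^2<\infty$ and $\E(Y\mid V,\bfW,\nu)=\beta^0A+g(V,\bfW)$.
\item[(A3)] (Relevance) Condition (\ref{rel}) holds.
\item[(A4)] (Uniform tails) $\E e^{\nu^2/4}\le2$, $\E e^{V^2/4}\le2$ and $\E(Y-\beta^0A)^4\le L^4$, where $L>0$.
\item[(A5)] (Uniform non-Gaussianity and relevance) $\max(1,2r)\le R<\infty$, and $|G(z)|\ge\rho>0$ for $|z|\le R$.
\end{enumerate}
Conditions (A4) and (A5) are used only for finite-sample results. For sub-Gaussian $V$ and $\nu$, the first two bounds in (A4) fix the unit of $A$.

\subsection{Identification}
A {\it structure} is a law of $(Y,V,\nu,\bfW)$ satisfying (A1)--(A3). Two structures are {\it equivalent} if they have the same law of $(A,\bfW)$ and the same regression function $\E(Y\mid A,\bfW)$. The coefficient is {\it identified} if all equivalent structures share it. The competing structures may have different noise laws and different latent laws.

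This amounts to ordinary identification for every distribution of the outcome error. Indeed, given two equivalent structures, draw $(V_1,Y_1)$ and $(V_2,Y_2)$ from them, independently given $(A,\bfW)$. The single outcome $Y_1+Y_2-\E(Y_1\mid A,\bfW)$ then satisfies (A2) for both structures.

We say that $V$ has {\it finite Fisher information given} $\bfW$ if some square-integrable $\ell(V,\bfW)$ satisfies
\begin{equation}\label{fisher}
\E\{f'(V)\mid\bfW\}=\E\{f(V)\ell(V,\bfW)\mid\bfW\}
\end{equation}
for all compactly supported, continuously differentiable $f$. This is the weak form of the usual definition, with $-\ell$ the derivative of the conditional log density.

\begin{theorem}\label{thm1}
Assume (A1)--(A3).
\begin{enumerate}
\item[(I)] If $M$ has a complex zero or is infinite at some real point, then $\beta^0$ is identified.
\item[(II)] If $\nu$ is Gaussian, then every real number is the coefficient of an equivalent structure. Consequently, for sub-Gaussian $\nu$, the coefficient is identified if and only if $\nu$ is not Gaussian.
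\item[(III)] Restrict both the true and the competing structures to have bounded $V$. Then $\beta^0$ fails to be identified if and only if $\nu$ is Gaussian and $V$ has finite Fisher information given $\bfW$.
\end{enumerate}
\end{theorem}

Part (I) includes every bounded noise law, as well as centered Laplace, logistic, gamma and finite-variance Student laws. Part (II) explains the linear Gaussian counterexample of \citet{damour2019}: within our model and among sub-Gaussian laws, normality of the noise is the only obstruction. Part (III) shows that a bounded latent part can give identification even with Gaussian noise, for example if it is discrete or uniform.

\subsection{Oracle properties}
The next theorem also allows the noise model to hold only approximately.

\begin{theorem}\label{thm2}
There is a universal constant $C$ for which the following holds. Assume (A1), (A2), (A4) and (A5), and put $C_\star=e^{CR^2}\rho^{-8}$.
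\begin{enumerate}
\item[(I)] If $n\ge C_\star$ and $\lambda=n^{-1/2}$, then $\p(|\hat\beta-\beta^0|\le C_\star L/\sqrt n)\ge0.9$.
\item[(II)] Suppose that we instead observe copies of $(Y+\beta^0\xi,\ A+\xi,\ \bfW)$. The variable $\xi$ may depend on all other variables, subject to $\E\xi^2\le\eta^2$ and $\E e^{\xi^2/4}\le2$. If $n^{-1/2}+\eta\le\lambda\le C_\star^{-1/2}$, then $\p(|\hat\beta-\beta^0|\le C_\star L\lambda)\ge0.9$.
\end{enumerate}
\end{theorem}

For given $R$, $\rho$ and $L$, the bound does not depend on $p$, $q$, the dimension of the confounder, or the multiplicity and spacing of the zeros.

The theorem also strengthens the known guarantees with observed confounders. Let $V=m(\bfW)$, fit a learner $\hat m$ on separate data, and replace $A$ by $A-\hat m(\bfW)$. Suppose that (A4) holds after this replacement and that $R\ge\max(1,2r)$. With $\bfH=1$ and $|z|\le R$, the Cauchy--Schwarz inequality gives
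\[
|G(z)-1|\le\sqrt2\,Re^{2R^2}\|\hat m-m\|_{L^2}.
\]
Hence (A5) holds with $\rho=1/2$ once $\|\hat m-m\|_{L^2}\le e^{-2R^2}/(3R)$. A learner with small constant error thus gives the root-$n$ rate, whereas the fixed-order guarantees of \citet{mackey2018} and \citet{jin2025} require vanishing error.

For the full vector in (\ref{full}), with $p\ge2$, form $k=\lceil8\log p\rceil$ disjoint blocks of $n_0=\lfloor n/k\rfloor$ observations. Compute (\ref{iv}) for each coordinate in each block, with $\lambda=n_0^{-1/2}$, and let $\bar\beta_j$ be the median over blocks. Put $\tau=C_\star L/\sqrt{n_0}$ and $\hat\beta_j=\bar\beta_j1\{|\bar\beta_j|>\tau\}$.

\begin{corollary}\label{cor1}
In model (\ref{full}), suppose that each coordinate satisfies (A1), (A2), (A4) and (A5) with common $R$, $\rho$ and $L$, and that $n_0\ge C_\star$. Let $s=\|\bfbeta^0\|_0$. With probability at least $1-1/p$, no null coordinate is selected, every coordinate with $|\beta_j^0|>2\tau$ is selected, and
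\[
\|\hat{\bfbeta}-\bfbeta^0\|_2^2\le CC_\star^2L^2\,\frac{s\log p}{n},\qquad
\|\hat{\bfbeta}-\bfbeta^0\|_1\le CC_\star L\,s\sqrt{\frac{\log p}n}.
\]
\end{corollary}

For fixed $R$, $\rho$ and $L$, these are the usual sparse rates without confounding. In comparison with Theorem 1 of \citet{ye2026}, there is no term $\bar\delta_n$ and no nuisance sparsity. The price is the noise model and (A5). Note also that $L$ includes the contribution of the other covariates to $Y$.

For inference, the radius can be chosen from the design. Draw $u$ uniformly from $[1,2]$, independently of the data. Let $\hat R$ be the first of $u,2u,\ldots,nu$ at which $\hat I>\lambda$, or $u$ if there is none.

\begin{theorem}\label{thm3}
Fix a law satisfying (A1) and (A2), with $\E Y^4<\infty$ and with $\nu$ sub-Gaussian but not Gaussian. Let $\lambda=n^{-1/3}$.
\begin{enumerate}
\item[(I)] Suppose that $R>r$, that $M$ has no zero on $|z|=R$, and that $G$ has no zero in $|z|\le R$. Then, for some finite $\sigma$,
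\[
\sqrt n(\hat\beta-\beta^0)\stackrel{d}{\to}N(0,\sigma^2),\qquad \hat\sigma^2\stackrel{p}{\to}\sigma^2 .
\]
If $\Var(Y\mid A,\bfW)>0$ almost surely, then $\sigma>0$.
\item[(II)] If (A3) holds and $\bfH$ is separating, the same conclusions hold with radius $\hat R$, conditionally on almost every $u$.
\end{enumerate}
\end{theorem}

Part (II) uses no knowledge of the noise law, of $r$ or of $\rho$. Together with Theorem \ref{thm1}, it gives a dichotomy under (A1)--(A3), for sub-Gaussian noise and four outcome moments. The coefficient is either unidentified or estimable at the parametric rate. This statement is pointwise in the underlying law.

\subsection{Lower bounds}
We next show that the dependence on $r$ and $\rho$ cannot be removed. Let $Q$ be a centered, nondegenerate, non-Gaussian law with $\int e^{x^2/4}\,dQ\le2$, and let $r$ be the modulus of its first zero. Let $\cP_Q$ consist of the structures with no $\bfW$, with $V\sim N(0,1)$ and $\nu\sim Q$, that satisfy (A4) with $L=1$. Let $\cP_{Q,\rho}$ consist of the structures with binary $W$, $\bfH=(W,1-W)^\top$ and $\nu\sim Q$ that satisfy (A4) with $L=1$ and have $|G|\ge\rho$ on $\C$.

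\begin{theorem}\label{thm4}
There is a universal $c>0$ such that, for every such $Q$, every $n$, every $\rho\in(0,1]$ and every estimator $\tilde\beta$,
\[
\begin{aligned}
\text{(I)}\quad&\sup_{\cP_Q}\p\Big(|\tilde\beta-\beta^0|\ge c\min\{1,\ e^{cr^2}n^{-1/2}\}\Big)\ge\frac14,\\
\text{(II)}\quad&\sup_{\cP_{Q,\rho}}\p\Big(|\tilde\beta-\beta^0|\ge c\min\{1,\ (n\rho)^{-1/2}\}\Big)\ge\frac14 .
\end{aligned}
\]
Both bounds hold even if the estimator knows $Q$ and the design distribution.
\end{theorem}

On $\cP_Q$, condition (A5) holds with $\bfH=1$, $R=\max(1,2r)$ and $\rho=e^{-R^2/2}$. Theorem \ref{thm2} then gives error $e^{C(1+r^2)}n^{-1/2}$ for $n\ge e^{C(1+r^2)}$. The first zero therefore governs the difficulty for each noise law in this class, up to constants in the exponent. The construction for (II), taken at $\rho=0$, also shows that (A3) cannot be dropped from Theorem \ref{thm1}. It uses the familiar exchange of noise and confounder; see \citet{nath2026}.

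\begin{corollary}\label{cor2}
For $0<\delta\le1$, take the union of $\cP_Q$ over all $Q$ as above whose fourth cumulant has absolute value at least $\delta$. Let $n^\star$ be the least sample size at which some estimator has error at most $\epsilon$ with probability at least $0.9$ throughout this union. For $0<\epsilon<c$,
\[
c\,\epsilon^{-2}e^{c/\delta}\le n^\star\le\epsilon^{-2}e^{C/\delta}.
\]
\end{corollary}

In this class, a fourth cumulant of order $1/\log n$ thus marks the boundary of uniformly consistent estimation, up to a constant factor.

\section{Implementation}
The estimator requires only real arithmetic. For $k\ge0$, define
\[
\hat F_k=\frac{R^k}{k!\,n}\sum_{i=1}^n\bfH(\bfW_i)A_i^k ,
\]
and define $\hat D_k$ and $\hat N_k$ by inserting the factors $A_i$ and $Y_i$ in the sum. In the orthonormal basis $(z/R)^k$, the operator $\hat T\hat T^*$ acts on each coordinate through the same matrix $\Omega$, and
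\[
\Omega_{kl}=\sum_{m=0}^{\min(k,l)}\hat F_{k-m}^\top\hat F_{l-m},\qquad
\hat\beta=\frac{\sum_{k,l}\{(\Omega+\lambda^2)^{-1}\}_{kl}\,\hat D_k^\top\hat N_l}{\sum_{k,l}\{(\Omega+\lambda^2)^{-1}\}_{kl}\,\hat D_k^\top\hat D_l}.
\]
In practice, the indices are truncated at a finite order. For fixed data with $\hat I>0$, the truncated value converges to $\hat\beta$, since the finite sections of the bounded positive operator $\Omega$ converge strongly. Only inner products of features enter these formulas, so a kernel can be used when $q=\infty$.

\section{Discussion}
The design distribution can serve a purpose beyond approximating a latent effect or stabilizing a fit. Under independent, sub-Gaussian, non-Gaussian covariate noise and a relevance condition, it supplies instruments that cancel the latent effect exactly.

{\it Nonlinear outcomes}. If $A$ has no effect, in the sense that $Y$ is independent of $\nu$ given $(V,\bfW)$, then (A2) holds with $\beta^0=0$ for every bounded transformation of $Y$. Under its remaining conditions, Theorem \ref{thm3} therefore gives a valid test of no effect for binary, count or survival outcomes. We make no claim about power or effect estimation under nonlinear links.

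{\it What must be assumed}. The existence of a common zero of the coordinates of $F$ is a property of the design, and the statistic $\hat I$ reflects it. That the zero belongs to unconfounded noise is an assumption. Condition (A3) excludes, for example, a bounded additive component of $V$ that is independent of both $\bfW$ and the rest of $V$. It plays a role similar to the exclusion of single-cause confounders in \citet{wangblei2019}.

{\it Remaining questions}. We have not determined the efficiency bound or the optimal power of $\rho$. For noise that is not sub-Gaussian, we prove identification results but no rates. The constants in our bounds are large, and the numerical performance of the estimator has not been studied here.

\clearpage
\appendix
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{equation}{0}
\begin{center}
{\bf\Large Supplementary Material}
\end{center}

\section{Results quoted from complex analysis}
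\begin{enumerate}
\item[(F1)] If $\E e^{z\nu}$ agrees with an entire function on an interval of the imaginary axis around zero, then it exists and equals that function on $\C$ \citep[Section 7.1]{lukacs1970}.
\item[(F2)] (Minimum modulus) Let $f$ be entire with $f(0)=1$. In $|z|\le R$, outside discs whose radii sum to at most $R/10$, we have $\log|f(z)|\ge-C\log\max_{|w|=2eR}|f(w)|$. Also, an entire quotient of two entire functions of exponential type has exponential type \citep[Chapter I]{levin1980}.
\item[(F3)] (Corona theorem) Let $G$ be a finite or countable vector of analytic functions on a disc, with $0<\delta\le|G|\le1$. There is an analytic vector $B$ with $B^\top G=1$ and $|B|\le C\delta^{-4}$. The constant does not depend on the number of coordinates \citep{rosenblum1980}; the finite case, without this bound, is due to \citet{carleson1962}.
\item[(F4)] (Krein's theorem) Let $f\not\equiv0$ be entire. Suppose that, in each of the left and right half-planes, it is a quotient of bounded analytic functions. Then $f$ has exponential type equal to $\limsup_{t\in\reals,\,|t|\to\infty}|t|^{-1}\log|f(t)|$ \citep[Chapter 6]{rr1994}.
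\item[(F5)] (Ostrovskii's theorem) If $\E e^{z\nu}=e^{f(z)}$ with $f$ entire of exponential type zero, then $\nu$ is Gaussian or constant \citep{ostrovskii1968}.
\end{enumerate}

\section{Proofs}
\subsection{Proof of Theorem \ref{thm1}}
{\it Part (I).} Suppose that an equivalent structure, marked by tildes, has coefficient $\beta^0+t$ with $t\ne0$. For a bounded real function $h(\bfW)$, let $G_h$, $\Gamma_h$, $F_h$, $D_h$ and $N_h$ be the transforms of Section \ref{sec:method} with $\bfH$ replaced by $h$. By (A1) and the square integrability of $g$, the functions $G_h$ and $\Gamma_h$ are entire. The same holds for $\tilde G_h$ and $\tilde\Gamma_h$. On the imaginary axis, (\ref{factor}) holds with $M'(z)=\E(\nu e^{z\nu})$, and equivalence gives
\[
F_h=MG_h=\tilde M\tilde G_h,\qquad tD_h=M\Gamma_h-\tilde M\tilde\Gamma_h .
\]
Fix an imaginary interval around zero on which $M$ and $\tilde M$ do not vanish. For every $h$ with $G_h\not\equiv0$, division by $F_h$ gives
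\begin{equation}\label{kappa}
\frac{M'}M=\frac1t\left(\frac{\Gamma_h}{G_h}-\frac{\tilde\Gamma_h}{\tilde G_h}\right)-\frac{G_h'}{G_h}
\end{equation}
on this interval, apart from isolated points. By the identity theorem, the right side is one meromorphic function $\kappa$ on $\C$, the same for all such $h$.

Fix $z_0\in\C$. By (A3), the sets $\{h:G_h(z_0)=0\}$ and $\{h:\tilde G_h(z_0)=0\}$ are proper linear subspaces, so some $h$ lies in neither. For that $h$, the right side of (\ref{kappa}) is analytic at $z_0$. Hence $\kappa$ is entire. This way of excluding poles follows \citet{gassiat2022}. Solving $M'=\kappa M$ on the interval and applying (F1), we obtain
\begin{equation}\label{zerofree}
M(z)=\exp\int_0^z\kappa(w)\,dw\qquad(z\in\C).
\end{equation}
Thus $M$ is finite everywhere and has no zero, which proves (I).

{\it Part (II).} Let $\nu^*$ be a copy of $\nu$ independent of all other variables. Put $\nu_\pm=(\nu\pm\nu^*)/2$. These two Gaussian variables are independent of each other and of $(V,\bfW)$. For $t\in\reals$, define
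\[
\tilde V=V+\nu_-,\qquad\tilde\nu=\nu_+,\qquad\tilde Y=Y+t\nu^* .
\]
The design and the regression function are unchanged, and (A1) holds. Condition (A3) holds because $\E(e^{z\tilde V}\mid\bfW)=\E(e^{z\nu_-})\E(e^{zV}\mid\bfW)$, where the first factor never vanishes. Finally,
\[
\E(\tilde Y\mid V,\bfW,\nu_+,\nu_-)=(\beta^0+t)A+g(V,\bfW)-tV-2t\nu_- .
\]
Conditioning on $(\tilde V,\bfW,\tilde\nu)$ gives (A2) with coefficient $\beta^0+t$. The last assertion of (II) follows from (I) and Hadamard's theorem.

{\it Part (III).} Suppose that $V$ and $\tilde V$ are bounded and $t\ne0$. The quotient $\chi=\tilde G_h/G_h$ equals $M/\tilde M$ on the interval above, so it does not depend on $h$. The same choice of $h$ at each $z_0$ shows that $\chi$ is entire and has no zero. Taking $h=1$ and using (F2), it has exponential type. Hence $\chi(z)=e^{az}$, where $a=\E\tilde V-\E V=0$ because both noises are centered. Therefore $(V,\bfW)$ and $(\tilde V,\bfW)$ have the same law, and (\ref{kappa}) becomes
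\begin{equation}\label{score}
\kappa(z)G_h(z)=\E\{h(\bfW)\gamma e^{zV}\},\qquad \gamma=\frac{(g-\tilde g)(V,\bfW)}t-V\in L^2 .
\end{equation}

Take $h=1$, and let $b$ be the essential supremum of $V$. Both $e^{-bz}G_1(z)$ and $e^{-bz}\E(\gamma e^{zV})$ are bounded in the right half-plane. As $x\to+\infty$,
\[
|\kappa(x)|\le\frac{e^{bx}\E|\gamma|}{\E e^{xV}}=e^{o(x)} .
\]
The essential infimum gives the corresponding statements in the left half-plane. By (F4), $\kappa$ has exponential type zero, and so does its primitive. Then (\ref{zerofree}) and (F5) show that $\nu\sim N(0,v)$ for some $v>0$, so $\kappa(z)=vz$. Comparing Taylor coefficients in (\ref{score}) gives (\ref{fisher}) for polynomials, with $\ell=\gamma/v$. Polynomials are dense in $C^1$ on a compact interval, so (\ref{fisher}) holds in general.

Conversely, let $\nu\sim N(0,v)$ and assume (\ref{fisher}). Since $V$ is bounded, (\ref{fisher}) applies to $f(V)=e^{zV}$. For imaginary $z$,
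\[
\E\{(\nu-v\ell)e^{zA}\mid\bfW\}=\{M'(z)-vzM(z)\}\,\E(e^{zV}\mid\bfW)=0 .
\]
Hence $\E(\nu-v\ell\mid A,\bfW)=0$. Replacing $Y$ by $Y+t(\nu-v\ell)$ gives an equivalent structure with the same $V$ and coefficient $\beta^0+t$.

\subsection{Proof of Theorem \ref{thm2}}
Write $S=Y-\beta^0A$, $J=N-\beta^0D$, $\hat J=\hat N-\beta^0\hat D$ and $T\Lambda=\Lambda F$. Put $I=\inf_\Lambda\|D-T\Lambda\|^2$. Since $t|x|\le t^2+x^2/4$, each of $V$, $\nu$ and $\xi$ satisfies $\E e^{t|\cdot|}\le2e^{t^2}$. Since $R\ge1$, constants and powers of $R$ can be absorbed into $e^{CR^2}$. Also $\rho\le|G(0)|\le1$.

\begin{lemma}\label{lem1}
Under the conditions of Theorem \ref{thm2}, $J=T\Lambda_0$ for some $\Lambda_0$ with $\|\Lambda_0\|\le Le^{CR^2}\rho^{-4}$. Moreover, $\sqrt I\ge e^{-CR^2}\rho^4$.
\end{lemma}

{\it Proof.} On the disc of radius $R$, we have $\rho\le|G|\le2e^{R^2}$. By (F3), there is an analytic $B$ with $B^\top G=1$ and $|B|\le e^{CR^2}\rho^{-4}$. Replacing $B(z)$ by $\{B(z)+\overline{B(\bar z)}\}/2$ makes its coefficients real. Put $\Lambda_0=\Gamma B^\top$. By (\ref{factor}), $\Lambda_0F=M\Gamma=J$. The Cauchy--Schwarz inequality and $\E g^2\le L^2$ give $|\Gamma|\le Le^{CR^2}$, which proves the first claim.

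The discs excluded in (F2) have total diameter at most $R/5$. Hence there is a radius $R_1\in(R/2,R)$ such that $|M|\ge e^{-CR^2}$ on $|z|=R_1$. This circle encloses a zero of $M$, because $r\le R/2$. For any $\Lambda$, put $f=D-\Lambda F$. By (\ref{factor}),
\[
\frac{B^\top f}{M}=\frac{M'}M+B^\top(G'-\Lambda G),
\]
and the last term is analytic in $|z|<R$. The argument principle gives
\[
1\le\frac1{2\pi i}\oint_{|z|=R_1}\frac{B^\top f}M\,dz\le e^{CR^2}\rho^{-4}\|f\| .
\]
Here we used that the mean of $|f|$ on the inner circle is at most $\|f\|$. Taking the infimum over $\Lambda$ proves the lemma. \hfill$\square$

\medskip
Part (I) is the case $\xi=0$ of part (II), so we prove (II). Let $A^*=A+\xi$ be the observed covariate, and let $F^*$, $D^*$ and $J^*$ be the expectations of $\hat F$, $\hat D$ and $\hat J$. The structural residual of the observed data is still $S$. Expanding the exponential and using $(2R|A^*|)^k/k!\le e^{2R|A^*|}$ gives
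\[
\E\sup_{|z|\le R}|\hat F-F^*|\le\frac1{\sqrt n}\sum_{k\ge0}\frac{R^k}{k!}\big(\E|A^*|^{2k}\big)^{1/2}
\le\frac2{\sqrt n}\big(\E e^{4R|A^*|}\big)^{1/2}.
\]
The variance formula in a Hilbert space gives
\[
\E\|\hat D-D^*\|^2\le n^{-1}\E\big(|A^*|^2e^{2R|A^*|}\big),\qquad
\E\|\hat J-J^*\|^2\le n^{-1}\E\big(S^2e^{2R|A^*|}\big).
\]
For $|z|\le R$, both $|e^{zA^*}-e^{zA}|$ and $|A^*e^{zA^*}-Ae^{zA}|$ are at most $R|\xi|e^{2R(|A|+|\xi|)}$. By H\"older's inequality, $|F^*-F|$, $|D^*-D|$ and $|J^*-J|/L$ are therefore at most $e^{CR^2}\eta$ on the disc. Also $\|\hat T-T\|\le\sup_{|z|\le R}|\hat F-F|$. Markov's inequality now shows that, with probability at least $0.9$,
\begin{equation}\label{event}
\|\hat T-T\|+\|\hat D-D\|+\|\hat J-J\|/L\le\vartheta\lambda,\qquad\vartheta=e^{CR^2}\ge1 .
\end{equation}

Work on this event. The ridge identity states that
\begin{equation}\label{ridge}
\|f\|_{\hat K}^2:=\langle f,\hat Kf\rangle=\min_\Lambda\big\{\|f-\hat T\Lambda\|^2+\lambda^2\|\Lambda\|^2\big\}.
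\end{equation}
Taking $\Lambda=\Lambda_0$ gives
\[
\|\hat J\|_{\hat K}\le L\vartheta\lambda+(\vartheta+1)\lambda\|\Lambda_0\|\le Le^{CR^2}\rho^{-4}\lambda .
\]
For every $\Lambda$,
\[
\sqrt I\le\|D-T\Lambda\|\le\vartheta\lambda+\|\hat D-\hat T\Lambda\|+\vartheta\lambda\|\Lambda\| .
\]
Taking the minimizer in (\ref{ridge}) for $f=\hat D$ yields $\sqrt I\le\vartheta\lambda+2\vartheta\|\hat D\|_{\hat K}$. If the constant in $C_\star$ is large enough, Lemma \ref{lem1} and $\lambda\le C_\star^{-1/2}$ imply $\vartheta\lambda\le\sqrt I/2$. Hence $\|\hat D\|_{\hat K}\ge\sqrt I/(4\vartheta)$. By (\ref{iv}) and the Cauchy--Schwarz inequality,
\[
|\hat\beta-\beta^0|=\frac{|\langle\hat D,\hat K\hat J\rangle|}{\|\hat D\|_{\hat K}^2}\le\frac{\|\hat J\|_{\hat K}}{\|\hat D\|_{\hat K}}\le C_\star L\lambda .
\]

\subsection{Proof of Corollary \ref{cor1}}
For each $j$, the $k$ block estimates are independent, and each is within $\tau$ of $\beta_j^0$ with probability at least $0.9$. Hoeffding's inequality gives $\p(|\bar\beta_j-\beta_j^0|>\tau)\le e^{-0.32k}\le p^{-2}$. With probability at least $1-1/p$, all medians are therefore within $\tau$ of their targets. On that event, null coordinates are set to zero, coordinates with $|\beta_j^0|>2\tau$ are retained, and $|\hat\beta_j-\beta_j^0|\le2\tau$ for all $j$. The two errors are at most $4s\tau^2$ and $2s\tau$. Finally, $n_0\ge n/(2k)$.

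\subsection{Proof of Theorem \ref{thm3}}
Keep the notation of the proof of Theorem \ref{thm2}. The variable $A$ has all exponential moments and $\E S^4<\infty$. The sampling bounds in that proof therefore show that $\|\hat T-T\|$, $\|\hat D-D\|$ and $\|\hat J-J\|$ are $O_p(n^{-1/2})$.

{\it Part (I).} By compactness, $|G|$ is bounded below on the closed disc. As in Lemma \ref{lem1}, there is a bounded $B$ with real coefficients and $B^\top G=1$. Since $T\Lambda=M\Lambda G$ and $T(fB^\top)=Mf$, the range of $T$ is $M\cH^q$. This range is closed, because $|M|$ is bounded below on $|z|=R$. It therefore equals the range of $TT^*$. As $J=M\Gamma$, we can write
\[
J=T\Lambda_*,\qquad\Lambda_*=T^*w,\qquad w\in\cH^q .
\]
Let $\Pi$ be the orthogonal projection onto $\ker T^*$, and write $D=\Pi D+T\Lambda_D$. At a zero of $M$ of order $m$ inside the disc, $D=M'G+MG'$ vanishes to order exactly $m-1$. Thus $D\notin M\cH^q$ and $I=\|\Pi D\|^2>0$.

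The spectral theorem gives
\begin{equation}\label{spec}
\|\hat K\|\le1,\qquad\|\hat K\hat T\|\le\lambda/2,\qquad\|\hat K\hat T\hat T^*\|\le\lambda^2 .
\end{equation}
Consequently $\|\hat KT\Lambda_D\|=O_p(\lambda+n^{-1/2})$. Since $T^*\Pi=0$,
\[
(1-\hat K)\Pi D=\lambda^{-2}\hat K\hat T(\hat T-T)^*\Pi D=O_p(n^{-1/2}/\lambda).
\]
It follows that $\hat K\hat D\to\Pi D$ and $\hat I\to I$ in probability.

Next write $\hat J=\hat T\Lambda_*+\Xi$, where $\Xi=n^{-1}\sum_i(S_ik_i-\Lambda_*k_i)$. The summands have mean $J-T\Lambda_*=0$. Their norms are at most $(|S_i|+\|\Lambda_*\|)e^{R|A_i|}$, which is square integrable. By (\ref{spec}),
\[
\hat K\hat T\Lambda_*=\hat K\hat T\hat T^*w+\hat K\hat T(T-\hat T)^*w=O_p(\lambda^2+\lambda n^{-1/2})=o_p(n^{-1/2}).
\]
Therefore
\[
\hat\beta-\beta^0=\frac1n\sum_{i=1}^n\psi_i+o_p(n^{-1/2}),\qquad\psi_i=I^{-1}\langle\Pi D,\ S_ik_i-\Lambda_*k_i\rangle .
\]
The central limit theorem applies with $\sigma^2=\E\psi_i^2$.

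For the variance estimator, note that $\hat N-\hat\beta\hat D=\hat T\hat T^*w+O_p(n^{-1/2})$. The ridge formula and (\ref{spec}) give
\[
\hat\Lambda=\lambda^{-2}\hat T^*\hat K(\hat N-\hat\beta\hat D)=\hat T^*w-\hat T^*\hat Kw+O_p(n^{-1/2}/\lambda)=\Lambda_*+o_p(1).
\]
Thus $|\hat\psi_i-\psi_i|\le o_p(1)(1+|S_i|+|A_i|)e^{R|A_i|}$, with the same $o_p(1)$ factor for all $i$. The law of large numbers gives $\hat\sigma^2\to\sigma^2$ in probability.

Finally, put $Z_i=\langle\Pi D,k_i\rangle$. Then $\psi_i$ is $Z_iY_i/I$ plus a function of $(A_i,\bfW_i)$, so $\sigma^2\ge I^{-2}\E\{Z_i^2\Var(Y_i\mid A_i,\bfW_i)\}$. Since $\E(Z_iA_i)=I>0$, the variable $Z_i$ is not almost surely zero. This proves the claim that $\sigma>0$.

{\it Part (II).} Here $G$ has no zero in $\C$. For all but countably many $u$, no circle $|z|=ku$ contains a zero of $M$. Fix such a $u$. If $R=ku<r$, then $M\cH^q=\cH^q$, so $D=T\Lambda_D$. Taking $\Lambda=\Lambda_D$ in (\ref{ridge}) gives $\hat I=O_p(\lambda^2)$. At the first radius $ku>r$, part (I) gives $\hat I\to I>0$. Hence $\hat R$ equals this radius with probability tending to one, and (I) applies.

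\subsection{Proof of Theorem \ref{thm4}}
On $|z|<r$, write $\log M(z)=\sum_{k\ge1}c_kz^k$. Its real part is at most $1+|z|^2$. Carath\'eodory's coefficient inequality gives
\begin{equation}\label{coef}
|c_k|\le2(1+b^2)b^{-k}\qquad(0<b\le r).
\end{equation}
The next lemma shows that, given $A$, a function of the confounder can imitate the noise very closely.

\begin{lemma}\label{lem2}
Let $V\sim N(0,1)$ and $\nu\sim Q$ be independent, and let $A=V+\nu$. There is a real function $\gamma$ with $|\gamma(v)|\le C(1+|v|)$ such that $\Delta(A)=\E\{\nu-\gamma(V)\mid A\}$ satisfies $\E\Delta^2\le Ce^{-cr^2}$.
\end{lemma}

{\it Proof.} For $r\le4$, take $\gamma=0$. Otherwise put $a=r/4$ and $\kappa=M'/M$. Using (\ref{coef}) with $b=\max(2,2|z|)$ gives $|\kappa(z)|\le C(1+|z|)$ for $|z|\le r/2$. With $\phi$ the standard normal density, define
\[
\gamma(v)=1\{|v|\le a\}\int_{-a}^a\kappa(v+iy)\phi(y)\,dy,\qquad
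f(v)=\frac1{2\pi i}\int_{-ia}^{ia}\kappa(z)e^{z^2/2-zv}\,dz .
\]
The function $\gamma$ is real by conjugate symmetry and has the required bound.

Let $v_a$ be the point of $[-a,a]$ nearest to $v$. Move the contour defining $f$ to the vertical segment with real part $v_a$; the resulting rectangle lies in $|z|\le r/2$. On its horizontal sides, $z=x\pm ia$ with $xv\ge x^2$, so $|e^{z^2/2-zv}|\le e^{-a^2/2}$. If $|v|\le a$, the new vertical integral equals $\gamma(v)\phi(v)$. If $|v|>a$, the exponential on the vertical side is also at most $e^{-a^2/2}$ in modulus. Therefore
\begin{equation}\label{close}
\sup_v|f(v)-\gamma(v)\phi(v)|\le Ca^2e^{-a^2/2}.
\end{equation}

Let $p_A$ be the density of $A$. Then $\Delta(x)p_A(x)=\E\{\nu\phi(x-\nu)\}-\E\{(\gamma\phi)(x-\nu)\}$. Fourier inversion gives
\[
\E\{\nu\phi(x-\nu)\}=\frac1{2\pi}\int_{\reals}M'(iy)e^{-y^2/2-ixy}\,dy .
\]
Since $\kappa M=M'$, the quantity $\E f(x-\nu)$ is the same integral restricted to $|y|\le a$. Using $|M'(iy)|\le\E|\nu|\le2$ and (\ref{close}), we obtain $\sup_x|\Delta(x)p_A(x)|\le Ca^2e^{-a^2/2}$. Jensen's inequality gives $\E\Delta^4\le C$. Splitting at $|A|=a$ now yields
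\[
\E|\Delta|\le Ca^3e^{-a^2/2}+C\,\p(|A|>a)^{1/2}\le Ce^{-ca^2}.
\]
The lemma follows from $\E\Delta^2\le(\E|\Delta|)^{2/3}(\E\Delta^4)^{1/3}$. \hfill$\square$

\medskip
We use the standard two-point bound. Suppose that two structures have coefficients $0$ and $t$, and that their $n$-sample Kullback--Leibler divergence is at most $1/2$. By Pinsker's inequality, every estimator has error at least $t/2$ with probability at least $1/4$ under one of them. Below, $\varepsilon\sim N(0,1/4)$ is independent of all other variables.

{\it Part (I).} Given $A$, let $(V^*,\nu^*)$ be a conditionally independent copy of $(V,\nu)$. Consider the outcomes
\[
Y_1=t\{\nu-\gamma(V)\}+\varepsilon,\qquad Y_0=t\{\nu^*-\gamma(V^*)-\Delta(A)\}+\varepsilon .
\]
The first satisfies (A2) with coefficient $t$ and $g=-t\{V+\gamma(V)\}$. The second satisfies $\E(Y_0\mid V,\nu)=0$, so its coefficient is zero. Since $\E\varepsilon^4=3/16$, both structures belong to $\cP_Q$ when $0<t\le c_0$, for a universal $c_0$.

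The pair $(A,Y_1)$ has the law of $(A,Y_0+t\Delta(A))$. Conditioning on $(V^*,\nu^*)$ and applying the data processing inequality bounds the divergence per observation by $2t^2\E\Delta^2$. Take $t=\min\{c_0,(4n\E\Delta^2)^{-1/2}\}$ and apply Lemma \ref{lem2}.

{\it Part (II).} Let $W\sim\mathrm{Bernoulli}(\rho)$, $\nu\sim Q$ and $\nu^*\sim Q$ be independent. Put $V=(1-W)\nu^*$. The first coordinate of $G$ is identically $\rho$. The outcomes $Y_1=t\nu+\varepsilon$ and $Y_0=tV+\varepsilon$ have coefficients $t$ and $0$, and both structures belong to $\cP_{Q,\rho}$ for $t\le c_0$. Given $W=0$, their observed laws coincide, by exchanging $\nu$ and $\nu^*$. Given $W=1$, the outcomes are $tA+\varepsilon$ and $\varepsilon$. The divergence per observation is therefore $2\rho t^2\E\nu^2\le8\rho t^2$. Take $t=\min\{c_0,(16n\rho)^{-1/2}\}$.

In each part, the two structures have the same noise law and design distribution, so knowing these does not help.

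\subsection{Proof of Corollary \ref{cor2}}
The fourth cumulant is $24c_4$. By (\ref{coef}) with $b=r$, either $r\le1$ or $\delta\le96/r^2$. In both cases $r^2\le96/\delta$. Apply Theorem \ref{thm2}(I) with $\bfH=1$, $R=2\sqrt{96/\delta}$ and $\rho=e^{-R^2/2}$. This gives the upper bound.

For the lower bound, let $\nu$ be a sum of $m=\lfloor2/\delta\rfloor$ independent random signs, divided by $\sqrt m$. Its fourth cumulant is $-2/m$, and $M(z)=\cosh^m(z/\sqrt m)$. Since $M(x)\le e^{x^2/2}$ for real $x$, averaging over $x\sim N(0,1/2)$ gives $\E e^{\nu^2/4}\le\sqrt2$. Its first zero satisfies $r^2=\pi^2m/4\ge1/\delta$. Theorem \ref{thm4}(I) completes the proof.

\end{document}
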